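\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\biboptions{sort&compress}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wi}{\langle w^2(\infty)\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Long Transmission Delays in Noisy Linear Networks:\\ Phase Boundary and Three Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze noisy linear synchronization on finite connected networks. Each node has a local delay, and each link has its own transmission delay of order $T$, the same in both directions. When total coupling times local delay is below $1/2$ at every node, the steady-state fluctuations for large $T$ are governed by the number $r$ of rationally independent transmission delays. Under a Diophantine condition, their leading term is an explicit multiple of $T$ for $r=1$ and of $\ln T$ for $r=2$, and they converge for $r\geq3$. For almost all delay ratios they thus stay bounded on every network with three or more links. For uniform couplings, bounded degrees, at least five links and independent delays uniform on $[T,2T]$, we find their mean up to constants independent of the network size. Finally, for $M\geq2$ links with random delays having a density, and with a common total coupling and local delay, the synchronization threshold approaches $1/2$ as $T^{-2/(2M-1)}$. Its limit law depends, up to scale, only on $M$.
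\end{abstract}

\end{frontmatter}

\section{Introduction}

Units in a network that try to agree on a pace, a load or a phase must act on outdated information while noise drives them apart. One wants to know when they remain synchronized, and how large the residual fluctuations are. For linear symmetric couplings with one delay common to all terms, the Laplacian modes decouple and both questions have been answered for every network \cite{Saber,HuntPRL,Hod,Ghaed}.

Hunt, Korniss and Szymanski \cite{HKS} distinguished the local delay $\tau_{\rm o}$ of a node from the transmission delay $\tau_{\rm tr}$ of a link. For two nodes with coupling $\lambda$, they showed that the phase boundary tends to $\lambda\tau_{\rm o}=1/2$ for large $\tau_{\rm tr}$. Below this value they found fluctuations growing linearly in $\tau_{\rm tr}$, and they proposed the pair as a prototype for larger networks. Ref.~\cite{HSK} treats networks with one common transmission delay, and finds saturation on complete graphs with more than two nodes when $\tau_{\rm o}=0$. Once the delays differ from link to link, the modes no longer decouple. The value $1/2$ still gives a sufficient condition for stability \cite{TianLiu}. To our knowledge, neither the long-delay scaling of the fluctuations nor that of the actual boundary has been determined in this case.

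In this Letter we obtain both, for linear couplings on two-way links, and find that the pair is exceptional. Below the threshold, for typical delay ratios, the fluctuations grow linearly with one link, logarithmically with two, and remain bounded with three or more (Theorem~\ref{th:laws}). With uniform couplings and at least five links, sufficiently long random delays bring them within an absolute factor of the mean-field value, whatever the topology (Theorem~\ref{th:size}). For identical nodes and random delays, the number of links sets the exponent with which the phase boundary approaches $1/2$ (Theorem~\ref{th:boundary}).

Several related ideas are known. Long delays can be represented as spatial coordinates, with one coordinate for each widely separated delay scale \cite{YG}; see \cite{GP} for a recent treatment of multiple long delays. Here all delays are of the same order, and the dimension is fixed by their arithmetic. Rational independence governs the zeros of exponential polynomials \cite{AH}, and common divisors of loop lengths govern the synchronization of delayed chaotic units \cite{Kanter}. A spread of delays can stabilize deterministic systems \cite{Atay,MM}, and delayed feedback can reduce phase diffusion \cite{GRP}. Our main tools are the eigenvalue expansion for Markov chains \cite{Nagaev}, the geometry of numbers \cite{Cassels,Henk}, and the equidistribution of horospheres, used as in \cite{MS,Marklof}.

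\section{A Network Model with Link-Dependent Delays}

Consider a connected simple graph with $N\geq2$ nodes and $M$ links. Following \cite{HKS,HSK}, the state variables obey
\begin{equation}
\partial_t h_i(t)=-\sum_j\lambda_{ij}\,[h_i(t-\tau^{\rm o}_i)-h_j(t-\tau^{\rm o}_i-T\ell_{ij})]+\eta_i(t)\;,
\label{model}
\end{equation}
with $h_i(t)=0$ for $t\leq0$. The noise is Gaussian and centered, with $\langle\eta_i(t)\eta_j(t')\rangle=2D\delta_{ij}\delta(t-t')$. The couplings $\lambda_{ij}$ and $\lambda_{ji}$ are positive on links, need not be equal, and vanish elsewhere. The local delays satisfy $\tau_i^{\rm o}\geq0$. The lengths $\ell_{ij}=\ell_{ji}>0$ form a vector $\ell=(\ell_e)\in\R^M$ indexed by the links.

Let $\Pi$ be the orthogonal projection that removes the uniform vector $\one$. The width is $\langle w^2(t)\rangle=\langle\|\Pi h(t)\|^2\rangle/N$, and the network is called synchronizable if $\wi<\infty$. Norms are Euclidean for vectors and Frobenius for matrices, unless stated otherwise.

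Put $\lambda_i=\sum_j\lambda_{ij}$ and $P_{ij}=\lambda_{ij}/\lambda_i$, and let $p$ be the stationary distribution of the stochastic matrix $P$. For a function $z_{ij}$ on directed links define
\begin{equation}
\bar z=\sum_{i,j}p_iP_{ij}z_{ij}\;,\qquad
\Sigma(z)=\sum_{i,j}p_iP_{ij}\tilde z_{ij}^{\,2}\;,\qquad
\tilde z_{ij}=z_{ij}-\bar z+f_j-f_i\;,
\label{sigma}
\end{equation}
where $f$, unique up to a constant, is chosen so that $\sum_jP_{ij}\tilde z_{ij}=0$ for all $i$. These are the mean and the asymptotic variance per step of $z$ along the random walk $P$. We also write $\T=T\bar\ell+\sum_ip_i/\lambda_i$.

The characteristic equation is $\det\Delta(s)=0$, where
\begin{equation}
\Delta_{ij}(s)=\frac{\lambda_i}{G_i(s)}\,\delta_{ij}-\lambda_{ij}e^{-sT\ell_{ij}}\;,\qquad
G_i(s)=\frac{\lambda_i}{\lambda_i+se^{s\tau_i^{\rm o}}}\;.
\end{equation}
The fundamental matrix $\Phi(t)$ of Eq.~(\ref{model}) has Laplace transform $\Delta^{-1}\diag(e^{s\tau_i^{\rm o}})$, and $\langle w^2(t)\rangle=(2D/N)\int_0^t\|\Pi\Phi\|^2dt'$. The root $s=0$ is always simple, because the left and right null vectors of $\Delta(0)$ give $\sum_{i,j}(p_i/\lambda_i)\Delta'_{ij}(0)=\T>0$. If there is no other root with $\re s\geq0$, then $\Pi\Phi$ decays exponentially \cite{Hale}, and Plancherel's theorem gives
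\begin{equation}
\wi=\frac{D}{\pi}\int_{-\infty}^{\infty}F(\omega,\omega T\ell)\,d\omega\;,\qquad
F(\omega,\theta)=\frac1N\|\Pi\,\Delta(\omega,\theta)^{-1}\|^2\;.
\label{planch}
\end{equation}
Here $\Delta(\omega,\theta)$ is $\Delta(i\omega)$ with $\omega T\ell_{ij}$ replaced by a free phase $\theta_{ij}=\theta_{ji}$. If instead $\Pi\Delta^{-1}$ has a pole with $\re s>0$, then $\wi=\infty$.

Roots with $\re s\geq0$ satisfy $|s|\leq2\max_i\lambda_i$. As the delays vary, their number can therefore change only through a nonzero imaginary root. Now
\begin{equation}
|G_i(i\omega)|^{-2}=1+\frac{\omega^2}{\lambda_i^2}-\frac{2\omega}{\lambda_i}\sin(\omega\tau_i^{\rm o})
\label{gain}
\end{equation}
exceeds $1$ for $\omega\neq0$ when $\lambda_i\tau_i^{\rm o}\leq1/2$. If this holds at every node, $\Delta(i\omega)$ is strictly diagonally dominant. Increasing all delays from zero, we recover the stability result of \cite{TianLiu}, so Eq.~(\ref{planch}) holds whenever all $\lambda_i\tau_i^{\rm o}\leq1/2$.

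The behavior at large $T$ is controlled by how closely the line $\omega T\ell$ approaches the lattice of \emph{resonances}
\begin{equation}
S=\{\sigma\in\R^M:\ e^{i\sigma_{ij}}=\varsigma_i\varsigma_j\ \mbox{on all links, for some }\varsigma\in\{\pm1\}^N\}\;.
\end{equation}
Note that $2\pi\Z^M\subset S\subset\pi\Z^M$. We begin with the phase boundary. Let $v_0$ be the covolume of $S$ for the Euclidean form $\bar\sigma^2+\Sigma(\sigma)$. Let $\Lambda$ be a random lattice of covolume one in $\R\times\R^{M-1}$, distributed according to the ${\rm SL}_M(\R)$-invariant probability measure, and set
\begin{equation}
X_M=\min_{(x_0,x_\perp)\in\Lambda,\ x_0\neq0}\left(x_0^2+\frac{\|x_\perp\|^2}{x_0^2}\right)\;.
\label{XM}
\end{equation}
This random variable is positive and finite.

\begin{theorem}\label{th:boundary}
Fix a network with $M\geq2$ links and couplings with $\lambda_i=\lambda$ at every node. Let the nodes share a local delay $\tau_{\rm o}$, and let $\tau_{\rm c}$ be the infimum of the values of $\tau_{\rm o}$ for which the network is not synchronizable. If $\ell$ is random with any probability density on $(0,\infty)^M$, then, in distribution as $T\to\infty$,
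\begin{equation}
(\lambda T\bar\ell)^{2/(2M-1)}\left(\lambda\tau_{\rm c}-\frac12\right)\ \longrightarrow\
\left(\frac{2v_0^2}{96^M}\right)^{1/(2M-1)}X_M\;.
\label{boundary}
\end{equation}
\end{theorem}

The proof is in Appendix B. As a check, the exact two-node boundary of \cite{HKS} gives $\lambda\tau_{\rm c}-1/2\simeq\pi^2/[48(\lambda\tau_{\rm tr})^2]$. This is Eq.~(\ref{boundary}) with $M=1$, $v_0=\pi$ and $X_1=1$. The exponent drops from $2$ to $2/3$ for two links and to $2/5$ for three.

\section{Scaling of the Width in the Steady State}

We now fix $\ell$ and allow the nodes to differ, assuming $\lambda_i\tau_i^{\rm o}<1/2$ for all $i$. Let $r$ be the dimension of the span of the numbers $\ell_e$ over the rationals. Equivalently, $r=\dim V$, where $V$ is the smallest subspace of $\R^M$ that contains $\ell$ and is spanned by rational vectors. The relevant resonances form the lattice $S_V=S\cap V$. Define
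\begin{equation}
a(\sigma)=1-\Big(\frac1N\sum_i\varsigma_i\Big)^2\;,\qquad b=\sum_i\frac{p_i^2}{\lambda_i^2}\;,
\end{equation}
and let $a_0$ be the mean of $a$ over the finite group $S_V/2S_V$. Thus $a_0>0$ exactly when some resonance in $V$ puts two groups of nodes in antiphase. If $r=M$, then $a_0=1-1/N$. If all delays are equal, then $a_0>0$ exactly when the network is bipartite.

For $\xi=(\omega,\theta)\in\R\times V$ put
\begin{equation}
A(\xi)=\bar\theta+\omega\sum_i\frac{p_i}{\lambda_i}\;,\qquad
Q(\xi)=\omega^2\sum_ip_i\frac{1-2\lambda_i\tau_i^{\rm o}}{\lambda_i^2}+\Sigma\Big(\theta_{ij}+\frac{\omega}{\lambda_i}\Big)\;.
\label{AQ}
\end{equation}
The form $Q$ is positive definite on the $r$-dimensional space $H=\{A=0\}$ (Appendix A), and we use it to measure lengths and volumes there. The points
\begin{equation}
\xi_\sigma=(\omega_\sigma,\ \omega_\sigma T\ell-\sigma)\;,\qquad\omega_\sigma=\bar\sigma/\T\;,\qquad\sigma\in S_V\;,
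\label{xisigma}
\end{equation}
form a lattice $\Lambda_T$ in $H$. It is the projection of $\{0\}\times S_V$ along $\mathbf e=(1,T\ell)/\T$. Since $A(\mathbf e)=1$ and the first component of $\mathbf e$ is $1/\T$, its covolume is $v/\T$ with $v$ independent of $T$.

Finally, we single out one link, of length $\ell_1$, and measure how nearly commensurate the delays are by
\begin{equation}
\delta_T=\min_{q=1,2,\dots}\ \max\Big\{\frac qT,\ \max_e\dist\Big(q\frac{\ell_e}{\ell_1},\Z\Big)\Big\}\;,\qquad R_T=\frac1{T\delta_T^2}\;.
\end{equation}

\begin{theorem}\label{th:laws}
Fix the network, the couplings, the lengths $\ell$, and local delays with $\lambda_i\tau_i^{\rm o}<1/2$ for all $i$. As $T\to\infty$,
\begin{equation}
\wi=\begin{cases}
\dfrac{\pi^2Da_0b}{v^2}\,\bar\ell\,T+O(\ln T)\;,&r=1\;,\\[3mm]
\dfrac{2\pi Da_0b}{v}\,\ln T+O(R_T)\;,&r=2\;,\\[3mm]
w_*^2+o(1)+O(R_T\ln T)\;,&r\geq3\;.
\end{cases}
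\label{laws}
\end{equation}
Here $w_*^2=(D/\pi)\int\E_\theta F(\omega,\theta)\,d\omega<\infty$, with $\theta$ uniform on the torus $V/(V\cap2\pi\Z^M)$. If $a_0=0$, the width stays bounded for every $r$. If the network is a tree, then $\wi\geq cR_T$ for large $T$, with $c>0$. The constants may depend on the fixed data.
\end{theorem}

The proof is in Appendix C. To estimate the remainder, suppose that
\begin{equation}
\max_e\dist(q\ell_e/\ell_1,\Z)\geq c\,q^{-\nu}\qquad\mbox{for all }q\geq1\;.
\label{dioph}
\end{equation}
Then $R_T=O(T^{(\nu-1)/(\nu+1)})$. Almost every $\ell$ has $r=M$ and, by the Borel--Cantelli lemma, satisfies Eq.~(\ref{dioph}) for every $\nu>1/(M-1)$. Algebraic lengths satisfy it for every $\nu>1/(r-1)$, by Schmidt's theorem \cite{Schmidt}. In both cases one can take $\nu<1$ when $r\geq3$, so the width converges. In particular, on any network with at least three links, almost all $\ell$ lead to one and the same finite limit.

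For $r=2$, $R_T$ is bounded if one of the ratios is a quadratic irrational. For two links whose lengths have a joint density, it is bounded in probability, because the ratios with $R_T>x$ occupy a measure of at most $2/x$ in each unit interval.

Some arithmetic condition is necessary. If $\max_e\dist(q\ell_e/\ell_1,\Z)\leq q^{-\nu}$, then $R_T\geq T^{(\nu-1)/(\nu+1)}$ at $T=q^{1+\nu}$. On a tree, sufficiently well approximable lengths thus produce peaks of height $T^{1-o(1)}$, whatever the value of $r$.

Theorem~\ref{th:laws} concerns a fixed network. We next give the size of the plateau, and the delay needed to reach it, uniformly over networks. Let every link have coupling $J$, let $k_i$ be the degrees, and let $0=\zeta_1<\zeta_2\leq\dots\leq\zeta_N$ be the eigenvalues of the graph Laplacian $L$. The width without delays \cite{HSK} and its mean-field approximation are
\begin{equation}
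w_0^2=\frac{D}{NJ}\sum_{j\geq2}\frac1{\zeta_j}\;,\qquad w_{\rm mf}^2=\frac{D}{NJ}\sum_i\frac1{k_i}\;.
\end{equation}

\begin{theorem}\label{th:size}
There are absolute constants $c,C>0$ with the following property. Let the network have at least five links, with $\lambda_{ij}=J$ on each, and let $Jk_i\tau_i^{\rm o}\leq1/2$ for all $i$. Let the transmission delays be independent and uniform on $[T,2T]$, with $JT\geq1$. Then the width averaged over the delays satisfies
\begin{equation}
c\left(w_{\rm mf}^2+\frac{w_0^2}{k_{\max}JT}\right)\ \leq\ \E\,\wi\ \leq\
C\left(w_{\rm mf}^2+\frac{w_0^2\ln k_{\max}}{JT}\right)\;.
\label{size}
\end{equation}
\end{theorem}

The proof is in Appendix D. For bounded degrees the two sides agree up to a constant factor: the delays divide the topology-dependent part of the width by $JT$.

\section{Discussion and Summary}

The two smallest networks already differ in kind. With $\lambda_i=\lambda$ and a common local delay, Eq.~(\ref{laws}) gives
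\begin{equation}
\wi\simeq\frac{D\,\tau_{\rm tr}}{4(1-2\lambda\tau_{\rm o})}\qquad\mbox{and}\qquad
\wi\simeq\frac{D\ln T}{\pi\lambda\sqrt{2(1-2\lambda\tau_{\rm o})}}\;.
\end{equation}
The first expression is for two nodes. It is the linear law of \cite{HKS}, with the exact coefficient in place of the interpolation used there. The second is for a three-node chain whose middle node weights its neighbors equally and whose delay ratio is, say, $\sqrt2$. Both coefficients diverge as $\lambda\tau_{\rm o}\to1/2$. In contrast, the bound in Theorem~\ref{th:size} holds up to and including this value.

The origin of the three laws is that the singular part of the width is a weighted sum of $1/Q$ over $\Lambda_T$ [Eq.~(\ref{latsum})]. Such a sum also gives the roughness of an Edwards--Wilkinson surface on an $r$-dimensional torus with volume proportional to $T$. That surface is rough for $r=1$, marginal for $r=2$ and smooth for $r\geq3$. The local delay lowers its stiffness in one direction. In the setting of Theorem~\ref{th:boundary} this stiffness vanishes at $\lambda\tau_{\rm o}=1/2$ and a quartic term takes over, as at a uniaxial Lifshitz point \cite{HLS}.

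Theorem~\ref{th:size} also bears on optimization. With a common local delay, $\Phi(t)$ is the identity for $0\leq t\leq\tau_{\rm o}$, so no couplings can bring the width below $2D\tau_{\rm o}(1-1/N)$. On a $k$-regular network with at least five links, the choice $Jk\tau_{\rm o}=1/2$ with sufficiently long random delays attains this limit up to an absolute factor. It suffices to take $JT$ of order $N$ on a ring, and of order $\ln N$ on a periodic square lattice. Without transmission delays, the width of these networks diverges with $N$. Small-world links are the familiar remedy \cite{Science}, whereas here no link is added. The limits known for relative feedback \cite{Bamieh} do not apply, because Eq.~(\ref{model}) compares states at different times.

In summary, the number of independent transmission delays determines the long-delay scaling of the fluctuations and, for identical nodes with random delays, that of the phase boundary. Our results assume linear couplings and constant delays that are equal in the two directions of a link. Theorems~\ref{th:boundary} and \ref{th:laws} take $T\to\infty$ at fixed network size, and only Theorem~\ref{th:size} is uniform in $N$. We have not estimated the time needed to reach the steady state, nor examined synchronizable windows above $\tau_{\rm c}$.

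\appendix

\section{Behavior Near a Resonance}

For complex $z_{ij}$ let $P[z]$ have entries $P_{ij}e^{-z_{ij}}$. With $G=\diag(G_i)$,
\begin{equation}
\Delta(s)=\diag(\lambda_i/G_i)\,(I-GP[sT\ell])\;.
\end{equation}
For $\sigma\in S$ and $U=\diag(\varsigma_i)$ we have
\begin{equation}
P[z+i\sigma]=UP[z]U\;.
\label{gauge}
\end{equation}

For $\theta\in\R^M$, the matrix $I-P[i\theta]$ is singular exactly when $\theta\in S$. Indeed, let $x=P[i\theta]x\neq0$. At a node where $|x_i|$ is maximal, $x_i=e^{-i\theta_{ij}}x_j$ for all neighbors $j$. By connectivity this holds on every link in both directions. Hence $e^{2i\theta_{ij}}=1$ and $x$ is proportional to a sign vector, so $\theta\in S$. The converse follows from Eq.~(\ref{gauge}). By Eq.~(\ref{gain}), if all $\lambda_i\tau_i^{\rm o}\leq1/2$, then $\Delta(\omega,\theta)$ is singular only on $\{0\}\times S$.

For small $z$, $P[z]$ has a single eigenvalue near $1$. It is simple and analytic in $z$, and we write it as $e^{-\chi(z)}$. Then
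\begin{equation}
\chi(z)=\bar z-\tfrac12\Sigma(z)+O(\|z\|^3)\;.
\label{chi}
\end{equation}
To see this, note that $P[\tilde z]$ is similar to $e^{\bar z}P[z]$, and that its row sums are $1+\frac12\sum_jP_{ij}\tilde z_{ij}^{\,2}+O(\|z\|^3)$. Pairing them with its left eigenvector $p+O(\|z\|)$, normalized to have sum one, gives Eq.~(\ref{chi}).

If $\theta\in\R^M$ and $\bar\theta=\Sigma(\theta)=0$, then $\theta_{ij}=f_i-f_j$. As $\theta$ is symmetric, it vanishes. Thus $\Sigma$ is positive definite on $\{\bar\theta=0\}$. It follows that $Q$ is positive definite on $H$ when all $\lambda_i\tau_i^{\rm o}<1/2$.

\section{Asymptotics of the Phase Boundary}

Choose units with $\lambda=1$, and write $\tau_{\rm o}=1/2+\epsilon$ with $\epsilon\geq0$ small. Near $s=0$ we have $G_i(s)=e^{-s-\beta(s)}$, where
\begin{equation}
\beta(s)=\epsilon s^2+\beta_3s^3+\left[\tfrac1{48}+O(\epsilon)\right]s^4+O(|s|^5)
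\end{equation}
and $\beta_3$ is real and bounded. We absorb the factor $e^{-s}$ into the delays by setting $\ell'_e=\ell_e+1/T$, so that $\T=T\overline{\ell'}$. For $\sigma\in S$ let $\omega_\sigma=\bar\sigma/\T$ and $\vartheta_\sigma=\omega_\sigma T\ell'-\sigma$. Then $\bar\vartheta_\sigma=0$. Define
\begin{equation}
\epsilon_*=\min_{\sigma\in S,\ \omega_\sigma\neq0}\left[\frac{\omega_\sigma^2}{48}+\frac{\Sigma(\vartheta_\sigma)}{2\omega_\sigma^2}\right]\;.
\end{equation}
We first show that $(\tau_{\rm c}-1/2)/\epsilon_*\to1$ as $\epsilon_*+1/\T\to0$, uniformly over vectors $\ell$ with distinct entries. We then find the law of $\epsilon_*$.

\emph{The root attached to a resonance.} Suppose $\omega=\omega_\sigma$ and $\vartheta=\vartheta_\sigma$ are small, and write $s=i\omega+y/\T$. The vector $u=T\ell'/\T$ is positive with $\bar u=1$, hence uniformly bounded. By Eq.~(\ref{gauge}), for $y$ in a fixed small disc, $s$ is a characteristic root exactly when
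\begin{equation}
\Psi(y)\equiv\chi(i\vartheta+yu)+\beta(i\omega+y/\T)=0\;.
\end{equation}
We have $\Psi'(y)=1+O(\|\vartheta\|+|y|+|\omega|/\T)$. So $y\mapsto y-\Psi(y)$ is a contraction of the disc, and the unique zero satisfies
\begin{equation}
y=-\Psi(0)\,[1+O(\|\vartheta\|+|\Psi(0)|+|\omega|/\T)]\;.
\end{equation}
Put $Y=\omega^4/48+\Sigma(\vartheta)/2$. Equation~(\ref{chi}) gives $\Psi(0)=Y-\epsilon\omega^2-i\beta_3\omega^3+o(Y)$. The terms $|\omega|^3\|\vartheta\|$, $\omega^6$ and $\omega^4/\T$ are all $o(Y)$. Hence
\begin{equation}
\re y=\epsilon\omega^2-Y+o(\epsilon\omega^2+Y)
\label{rey}
\end{equation}
as $|\omega|+\|\vartheta\|+\epsilon+1/\T\to0$. For $\sigma=0$ the zero is $y=0$.

\emph{Below $\epsilon_*$.} Fix $0<\delta<1$ and let $\epsilon\leq(1-\delta)\epsilon_*$. Suppose $i\omega'\neq0$ is a root. Then $|G_i(i\omega')|\geq1$, and Eq.~(\ref{gain}) forces $\omega'=o(1)$. The matrix $P[i\omega'T\ell']$ has the eigenvalue $e^{\beta(i\omega')}=1+o(1)$. By Appendix A and compactness of the torus, $\omega'T\ell'=\sigma+o(1)$ for some $\sigma\in S$. Taking the mean gives $(\omega'-\omega_\sigma)\T=o(1)$, so $\omega_\sigma$ and $\vartheta_\sigma$ are $o(1)$ as well. Thus $i\omega'$ is the root attached to $\sigma$, and $\sigma\neq0$.

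But $Y>0$ and $Y\geq\epsilon_*\omega_\sigma^2$, so Eq.~(\ref{rey}) gives $\re y<0$, a contradiction. No root reaches the imaginary axis as $\epsilon$ increases from $0$ to $(1-\delta)\epsilon_*$, and the network remains synchronizable.

\emph{Above $\epsilon_*$.} Let $(1+\delta)\epsilon_*\leq\epsilon\leq2\epsilon_*$. The minimizing $\sigma$ has $Y=\epsilon_*\omega_\sigma^2$, so $\omega_\sigma$ and $\vartheta_\sigma$ are small. By Eq.~(\ref{rey}) there is a root $s_0$ with $\re s_0>0$. The columns of the leading Laurent coefficient of $\Delta^{-1}$ at $s_0$ lie in the kernel of $\Delta(s_0)$. Hence $s_0$ is a pole of $\Pi\Delta^{-1}$ unless $\Delta(s_0)\one=0$, that is, unless
\begin{equation}
1+s_0e^{s_0\tau_{\rm o}}=\sum_jP_{ij}e^{-s_0T\ell_{ij}}\qquad\mbox{for all }i\;.
\label{invisible}
\end{equation}
As $M\geq2$, we can choose a link, one of its ends, and a node not on it. The right-hand sides for these two nodes are different entire functions of $s_0$, since the lengths are distinct. They agree on a countable set independent of $\tau_{\rm o}$. For each point of this set with $\re s_0>0$, Eq.~(\ref{invisible}) holds for at most one $\tau_{\rm o}$. So the width is infinite for all but countably many $\epsilon$ in the interval, and $\tau_{\rm c}\leq1/2+(1+\delta)\epsilon_*$.

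\emph{The law of $\epsilon_*$.} Identify $\{\bar\vartheta=0\}$, equipped with $\Sigma$, with Euclidean $\R^{M-1}$. The lattice of pairs $(\omega_\sigma,\vartheta_\sigma)$ has covolume $v_0/\T$. Rescale it by
\begin{equation}
\omega=\sqrt{48\kappa}\;x_0\;,\qquad\vartheta=\sqrt{96}\,\kappa\,x_\perp\;,\qquad
\kappa=\left(\frac{2v_0^2}{96^M\T^2}\right)^{1/(2M-1)}\;.
\end{equation}
The new lattice has covolume one, and $\epsilon_*/\kappa$ is the minimum in Eq.~(\ref{XM}) taken over it. This minimum is a continuous function of the lattice, because the minimized function has bounded sublevel sets and is continuous from $\R^M\setminus\{0\}$ to $(0,\infty]$.

We use the equidistribution of horospheres in the following form \cite{MS,Marklof}. If $\alpha\in\R^{M-1}$ is random with a density, and
\begin{equation}
\Lambda(t,\alpha)=\{(t^{1-M}q,\ t(n-q\alpha)):\ q\in\Z,\ n\in\Z^{M-1}\}\;,
\end{equation}
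then $(\alpha,\Lambda(t,\alpha))$ converges in distribution as $t\to\infty$ to $(\alpha,\Lambda)$, where $\Lambda$ is independent of $\alpha$ and has the invariant law.

The law of $\ell'$ tends to that of $\ell$ in total variation, so we may assume that $\ell'$ has a fixed density. Take a basis $\sigma_1,\dots,\sigma_M$ of $S$ and write $\ell'=\gamma(\sigma_1+\sum_{j\geq2}\alpha_j\sigma_j)$. Then $(\gamma,\alpha)$ has a density. A general resonance is
\begin{equation}
\sigma=q\sigma_1+\sum_{j\geq2}n_j\sigma_j=\frac q\gamma\,\ell'+\sum_{j\geq2}z_j\sigma_j\;,\qquad z=n-q\alpha\;.
\end{equation}
Both $\vartheta_\sigma$ and $T\omega_\sigma-q/\gamma$ are therefore linear in $z$, with coefficients that depend continuously on $\ell'$ and not on $T$.

With $t=T^{2/(2M-1)}$, the rescaled lattice is the image of $\Lambda(t,\alpha)$ under a block triangular matrix of determinant $\pm1$. Its diagonal blocks depend only on $\ell'$, and its off-diagonal block is $O(t^{-M})$ for each $\ell'$. Apply the equidistribution theorem conditionally on $\gamma$. Since matrices of determinant $\pm1$ preserve the invariant law, $\epsilon_*/\kappa\to X_M$ in distribution. In particular $\epsilon_*\to0$ in probability. The lengths are almost surely distinct and $\T/(T\bar\ell)\to1$, so Theorem~\ref{th:boundary} follows.

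\section{Asymptotics of the Width}

\emph{One resonance.} For small $\xi=(\omega,\theta)$ we have $G(i\omega)P[i\theta]=P[z]$, where
\begin{equation}
z_{ij}=i\Big(\theta_{ij}+\frac\omega{\lambda_i}\Big)+\frac{1-2\lambda_i\tau_i^{\rm o}}{2\lambda_i^2}\,\omega^2+O(|\omega|^3)\;.
\end{equation}
Thus $\chi=iA(\xi)+Q(\xi)/2+O(\|\xi\|^3)$. Write $\xi=\xi'+A\mathbf e$ with $\xi'\in H$, and put $\rho=Q(\xi')^{1/2}$. The vector $\mathbf e$ is bounded for $T\geq1$, so uniformly in $T$
\begin{equation}
\chi=(iA+\rho^2/2)\,[1+O(\rho+|A|)]\;.
\end{equation}
Separating the simple eigenvalue gives $(I-P[z])^{-1}=[\one p^{\top}+O(\|\xi\|)]/\chi$. Since $\|\Pi\varsigma\|^2=Na(\sigma)$, Eq.~(\ref{gauge}) yields, with $a=a(\sigma)$,
\begin{equation}
F(\omega,\theta+\sigma)=\frac{ab+O\big(\sqrt a\,(\rho+|A|)+(\rho+|A|)^2\big)}{A^2+\rho^4/4}\;.
\end{equation}
For a small $\rho_0$ and $0<\rho<\rho_0$, integration gives
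\begin{equation}
\int_{-\rho_0}^{\rho_0}F\,dA=\frac{2\pi ab}{\rho^2}+O\Big(1+\frac{\sqrt a}\rho\Big)\;,
\label{passage}
\end{equation}
with a constant independent of $\rho_0$. For $a=\rho=0$ the integral is $O(1)$.

\emph{The lattice sum.} Around each point of $\{0\}\times S_V$ place the box $\rho<\rho_0$, $|A|<\rho_0$. These boxes are disjoint and contain balls of radius $c\rho_0$ for all $T\geq1$. Outside them, $F\leq C(\rho_0)/(1+\omega^2)$ by Appendix A and periodicity. In the coordinates of the box at $\sigma$, the line $(\omega,\omega T\ell)$ is given by $\xi'=\xi_\sigma$, with $d\omega=dA/\T$.

The line meets $O(T)$ boxes, since the passages occupy disjoint intervals of length $2\rho_0/\T$ in $|\omega|\leq C\rho_0$. Writing $\rho_\sigma^2=Q(\xi_\sigma)$, we obtain for fixed $\rho_0$
\begin{equation}
\wi=\frac{2Db}{\T}\sum_{0<\rho_\sigma<\rho_0}\frac{a(\sigma)}{\rho_\sigma^2}
+O\Big(1+\frac1T\sum_{0<\rho_\sigma<\rho_0}\frac{\sqrt{a(\sigma)}}{\rho_\sigma}\Big)\;.
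\label{latsum}
\end{equation}
This proves boundedness when $a_0=0$.

Let $\mu_1\leq\dots\leq\mu_r$ be the successive minima of $\Lambda_T$, and let $\asymp$ denote equality up to constant factors. A fixed basis of $S_V$ has bounded image, so $\mu_r\leq C$. Minkowski's second theorem and the standard lattice point bound \cite{Cassels,Henk} give
\begin{equation}
\mu_1\cdots\mu_r\asymp\frac1T\;,\qquad
\#\{\sigma:0<\rho_\sigma\leq\rho\}\leq C\sum_{j=1}^r\frac{\rho^j}{\mu_1\cdots\mu_j}\;.
\label{count}
\end{equation}

We also have $\mu_1\asymp\delta_T$. First let $\sigma=\pi n\neq0$, with $\xi_\sigma=(\omega,\theta)$ short. Then $q=|n_1|\geq1$, since otherwise $\omega T$, and with it the integer vector $n$, would be small. Moreover $q/T\leq C\rho_\sigma$ and $\pi(n_1\ell_e/\ell_1-n_e)=\theta_e-\theta_1\ell_e/\ell_1$. Hence $\delta_T\leq C\mu_1$.

Conversely, let $q$ attain $\delta_T$, and let $n$ be the integer vector nearest to $q\ell/\ell_1$. By Dirichlet's theorem $\delta_T\to0$. Integer vectors outside the rational subspace $V$ stay a fixed distance from it, so $n\in V$ for large $T$. The point $2\pi(q/(T\ell_1),\,q\ell/\ell_1-n)$ projects along $\mathbf e$ to $\xi_{2\pi n}$, which gives $\mu_1\leq C\delta_T$. Consequently $R_T\asymp1/(T\mu_1^2)$ and $\mu_1\geq c/T$.

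On a tree $S=\pi\Z^M$. A shortest vector of $\Lambda_T$ is primitive, so its $\sigma$ is not in $2\pi\Z^M$ and $a(\sigma)>0$. By Eq.~(\ref{passage}), this passage alone contributes at least $cR_T$ for large $T$.

\emph{The case $r=1$.} Here $S_V=\Z\sigma_1$ and $\rho_{q\sigma_1}=|q|v/\T$. The weight $a(q\sigma_1)$ is $2a_0$ for odd $q$ and zero for even $q$. The sum of $q^{-2}$ over all odd integers is $\pi^2/4$, and the error in Eq.~(\ref{latsum}) is $O(\ln T)$. This is the first line of Eq.~(\ref{laws}).

\emph{The case $r=2$.} By Eq.~(\ref{count}), $R_T\geq c$ and $\mu_2\asymp(R_T/T)^{1/2}$. Summing Eq.~(\ref{count}) over dyadic shells shows that the error in Eq.~(\ref{latsum}) is $O(R_T)$. The same holds for the terms with $\rho_\sigma\leq C\mu_2$, where the count is $O(\rho/\mu_1)$.

The weight $a$ is constant on each of the four cosets of $2\Lambda_T$. This lattice has a cell of area $4v/\T$ and diameter $O(\mu_2)$. For $\rho>C\mu_2$, the function $\rho^{-2}$ varies by $O(\mu_2\rho^{-3})$ across a cell. Comparison with the integral gives, on each coset,
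\begin{equation}
\sum_{C\mu_2<\rho_\sigma<\rho_0}\rho_\sigma^{-2}=\frac{\T}{4v}\left[2\pi\ln\frac1{\mu_2}+O(1)\right]\;.
\end{equation}
As $\ln(1/\mu_2)=\frac12\ln T+O(R_T)$, the second line of Eq.~(\ref{laws}) follows.

\emph{The case $r\geq3$.} The function $\rho^{-2}$ is now locally integrable on $H$, so Eq.~(\ref{passage}) shows that $w_*^2<\infty$. The boxes contribute to the width at most
\begin{equation}
\frac CT\Big(1+\sum_{0<\rho_\sigma<\rho_0}\rho_\sigma^{-2}\Big)\leq C\,(R_T\ln T+\rho_0)\;,
\end{equation}
with $C$ independent of $\rho_0$. Indeed, there are $O(\ln T)$ dyadic shells above $\mu_1$. In each, the terms $j=1,2$ of Eq.~(\ref{count}) give $O(R_T)$. A term with $j\geq3$ gives $O(\rho^{j-2}\mu_{j+1}\cdots\mu_r)$, and these sum to $O(\rho_0)$.

Let $0\leq\varphi\leq1$ be a continuous cutoff, periodic in $\theta$, that vanishes near $\{0\}\times S_V$ and equals one outside the balls of radius $c\rho_0$. By the Kronecker--Weyl theorem, the line $\R\ell$ is equidistributed in $V/(V\cap2\pi\Z^M)$. Since $\varphi F$ is continuous and $O(1/(1+\omega^2))$,
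\begin{equation}
\int(\varphi F)(\omega,\omega T\ell)\,d\omega\ \longrightarrow\ \int\E_\theta(\varphi F)\,d\omega\;.
\end{equation}
Letting $\rho_0\to0$ after $T\to\infty$ completes the proof of Theorem~\ref{th:laws}.

\section{Bounds Uniform in the Network}

Choose units with $J=1$, so that $T\geq1$. All constants in this appendix are absolute. By complex conjugation it suffices to consider $\omega>0$. We abbreviate $\Delta=\Delta(i\omega)$ and denote the transmission delays by $\tau_e$. For a matrix $B$ let $\re B=(B+B^*)/2$. We use the inequality of Fan and Hoffman \cite{FH}: the $j$th smallest singular value of $B$ is at least the $j$th smallest eigenvalue of $\re B$.

\emph{Blocks.} The links can be partitioned into connected blocks of $5$ to $13$ links. To see this, detach one end of each link outside a spanning tree, which gives a tree with $M$ links, and choose a root. Take a deepest node with at least five links below it. Each of its branches has at most five links, so some of them together have between five and nine. Remove these as a block, and repeat while at least $14$ links remain. The remaining links form the last block.

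\emph{High frequencies, $\omega T\geq\pi/16$.} Write $\Delta_{ii}=|\Delta_{ii}|e^{i\alpha_i}$. By Eq.~(\ref{gain}), $|\Delta_{ii}|\geq k_i$. The matrix $B=\diag(e^{-i\alpha_i/2})\,\Delta\,\diag(e^{-i\alpha_i/2})$ has the same singular values as $\Delta$, and
\begin{gather}
\re x^*Bx=\sum_i(|\Delta_{ii}|-k_i)|x_i|^2+\sum_eE_e\;,\\
E_e=|x_i|^2+|x_j|^2-2\cos\phi_e\,\re(x_i^*x_j)\;,
\end{gather}
where $e=\{i,j\}$ and $\phi_e=\omega\tau_e+(\alpha_i+\alpha_j)/2$. Each link satisfies
\begin{equation}
E_e\geq(|x_i|-|x_j|)^2\;,\qquad E_e\geq\tfrac12\sin^2\!\phi_e\,(|x_i|^2+|x_j|^2)\;.
\end{equation}
For a block $\mathcal B$ put $E_{\mathcal B}=\sum_{e\in\mathcal B}E_e$ and $g_{\mathcal B}=\sum_{e\in\mathcal B}\sin^2\phi_e$. Let $m$ be the largest $|x_i|$ in the block. By the first inequality and connectivity, $m^2\leq2|x_i|^2+26E_{\mathcal B}$ at each of its nodes. Multiplying by $\sin^2\phi_e$ for $e\ni i$, summing over links and using the second inequality, we get $g_{\mathcal B}m^2\leq CE_{\mathcal B}$. Summing over blocks,
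\begin{equation}
\re B\geq\diag\Big(|\Delta_{ii}|-k_i+c\sum_{e\ni i}g_{\mathcal B(e)}\Big)\;.
\end{equation}

The phases $\phi_e$ are independent, with densities modulo $\pi$ bounded by $16/\pi$. Since $\|\phi\|^{-4}$ is locally integrable in five dimensions, $\E g_{\mathcal B}^{-2}\leq C$. Jensen's inequality then gives $\E(\sum_{e\ni i}g_{\mathcal B(e)})^{-2}\leq Ck_i^{-2}$. Also $|\Delta_{ii}|-k_i\geq\omega-2k_i$. The Fan--Hoffman inequality now yields
\begin{equation}
\E\|\Delta^{-1}\|^2\leq C\sum_i(k_i+\omega)^{-2}\;.
\end{equation}
These frequencies contribute at most $Cw_{\rm mf}^2$ to the mean width.

\emph{Low frequencies, $y=\omega T<\pi/16$.} Write $\Delta=L_\omega+\diag(d_i)$, where $L_\omega$ is the Laplacian with link weights $e^{-i\omega\tau_e}$ and
\begin{equation}
d_i=i\omega e^{i\omega\tau_i^{\rm o}}+\sum_{e\ni i}(1-e^{-i\omega\tau_e})\;.
\end{equation}
Since $y\leq\omega\tau_e\leq2y<\pi/8$ and $\omega\tau_i^{\rm o}<\pi/8$,
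\begin{equation}
\re(e^{-i\pi/4}L_\omega)\geq cL\;,\qquad\re(e^{-i\pi/4}d_i)\geq cyk_i\;,\qquad|d_i|\leq3yk_i\;.
\label{sector}
\end{equation}
The $j$th smallest singular value of $\Delta$ is thus at least $c(\zeta_j+y)$, and
\begin{equation}
\|\Pi\Delta^{-1}\|^2\leq\|\Pi\Delta^{-1}\|_{\rm op}^2+C\sum_{j\geq2}(\zeta_j+y)^{-2}\;,
\end{equation}
where $\|\cdot\|_{\rm op}$ is the operator norm. As $d\omega=dy/T$, the sum contributes at most $Cw_0^2/T$.

For the first term let $\|\Delta x\|=1$. Equation~(\ref{sector}) gives $\zeta_2\|\Pi x\|^2+y\|x\|^2\leq C\|x\|$. Hence $\|x\|\leq C/y$ and $\|\Pi x\|^2\leq C/[y(\zeta_2+y)]$. It also gives $c\zeta_2\|\Pi x\|\leq\|L_\omega x\|\leq1+3yk_{\max}\|x\|\leq Ck_{\max}$. We use the latter bound for $y<\zeta_2/k_{\max}^2$ and the former for larger $y$. Since $k_{\max}\geq2$,
\begin{equation}
\int_0^{\pi/16}\|\Pi\Delta^{-1}\|_{\rm op}^2\,dy\leq\frac{C\ln k_{\max}}{\zeta_2}\;.
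\end{equation}
This proves the upper bound in Eq.~(\ref{size}).

\emph{Lower bounds.} At any frequency, the $i$th column of $\Delta$ has norm at most $|\omega|+2k_i$. Its product with the $i$th row of $\Pi\Delta^{-1}$ is $\Pi_{ii}\geq1/2$. Hence $\|\Pi\Delta^{-1}\|^2\geq\frac14\sum_i(|\omega|+2k_i)^{-2}$, and $\wi\geq w_{\rm mf}^2/(4\pi)$.

At low frequencies put $K=L+y\diag(k_i)$ and $W=e^{-i\pi/4}K^{-1/2}\Delta K^{-1/2}$. By Eq.~(\ref{sector}) and the Cauchy--Schwarz inequality, $\re W\geq c$ and $\|W\|_{\rm op}\leq3$. Hence $\re W^{-1}\geq c/9$, so that
\begin{equation}
\re(e^{i\pi/4}\Delta^{-1})\geq cK^{-1}\geq c\,(L+yk_{\max})^{-1}\;.
\end{equation}
Taking diagonal elements in an eigenbasis of $L$ gives $\|\Pi\Delta^{-1}\|^2\geq c\sum_{j\geq2}(\zeta_j+yk_{\max})^{-2}$. Because $\zeta_j\leq2k_{\max}$, integration over $0<y<\pi/16$ yields $\wi\geq cw_0^2/(k_{\max}T)$. Both lower bounds hold for every realization of the delays, and Theorem~\ref{th:size} follows.

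\end{document}
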